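\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\es}{\emptyset}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}

\title[A computational threshold for Hodge allocation]
{A sharp computational threshold for Hodge theoretic reward allocation}
\author{Claude}
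\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hodge allocation extends the Shapley value to weighted graphs of
coalitions. We determine when it can be approximated in time polynomial in
the number of players, for two families of weights in which each player
interacts with at most $\Delta\ge3$ others at a fixed rational strength:
incompatible players (the hard-core model), and friends and rivals (the
signed Ising model without field).

Up to and including the uniqueness threshold of the $\Delta$-regular tree,
the allocation of any game with values in $[0,1]$ can be approximated
additively in randomized polynomial time, by averaging contributions along
short random paths. Above the threshold, approximating it within a
sufficiently small constant is $\PSPACE$-complete under randomized Turing
reductions.

For friends and rivals, hardness holds at the grand coalition for the
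three-player glove game. For incompatible players, it holds at a coalition
given in the input for a two-player unanimity game. In both cases the other
players are null. In particular, the unweighted allocation is tractable if
each player is incompatible with at most five others, and
$\PSPACE$-complete if six are allowed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $[N]=\{1,\dots,N\}$ be a set of players and let $\Xi\subseteq2^{[N]}$ be
a family of feasible coalitions, closed under taking subsets. A \emph{game}
is a function $v:\Xi\to\R$ with $v(\es)=0$. If $\Xi=2^{[N]}$, the value of
Shapley \cite{Shapley} pays player $i$ the amount
\begin{equation}\label{shapley}
\phi_i(v)=\E\big[v(S_i\cup\{i\})-v(S_i)\big],
\end{equation}
where $S_i$ is the set of predecessors of $i$ in a uniformly random order.
Exact evaluation is $\#\mathsf P$-hard \cite{DP}. But \eqref{shapley} is an
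average over paths of length $N$ which are easy to draw, so for bounded
games it can always be estimated by sampling \cite{CGT}. Applications with
many players rely on this.

Stern and Tettenhorst \cite{ST} recovered $\phi_i$ from the Hodge
decomposition on the hypercube. This gave an allocation at every coalition,
and also for weighted or restricted coalition formation. A related value
based on Kirchhoff's laws is due to Lange and Grabisch \cite{LG}. Lim
axiomatized the allocation on the unweighted hypercube \cite{LimAx} and
represented it as a stochastic path integral on general graphs
\cite{Lim,LimNet}.

We recall the construction. Let $G=(\Xi,E)$ be the graph whose edges join
feasible coalitions $S$ and $S\cup\{i\}$. Fix positive weights $\mu$ on
$\Xi$ and $\lambda(S,T)=\lambda(T,S)$ on $E$. Let $\ell^2(E)$ consist of the
functions on adjacent pairs with $f(T,S)=-f(S,T)$. The gradient and its
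adjoint are
\[
\dd h(S,T)=h(T)-h(S),\qquad
\dd^*f(S)=\sum_{T\sim S}\frac{\lambda(S,T)}{\mu(S)}f(T,S).
\]
The \emph{canonical Markov chain} steps from $S$ to a neighbor $T$ with
probability proportional to $\lambda(S,T)$. Start it at $\es$, stop it when
it first reaches $T$, and let $V_f(T)$ be the expected sum of $f$ over its
steps.

\begin{theorem}[Lim \cite{Lim}]\label{lim}
For every $f\in\ell^2(E)$, the function $V_f$ is the unique solution of
\begin{equation}\label{poisson}
\dd^*\dd V_f=\dd^*f,\qquad V_f(\es)=0.
\end{equation}
\end{theorem}

Let $\dd_iv$ equal $\dd v$ on the edges where player $i$ joins or leaves,
and $0$ elsewhere. The \emph{Hodge allocation} to player $i$ is
$V_i=V_i[v]:=V_{\dd_iv}$. Adding a constant to $v$ has no effect, so we use
this notation for any function on $\Xi$. One has $\sum_iV_i=v$ for a game
$v$, and $V_i([N])=\phi_i(v)$ on the unweighted hypercube.

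The question of how to compute $V_i$ is raised in \cite{Lim}, with two
suggestions: solve \eqref{poisson}, or simulate the chain. The equation has
exponentially many unknowns, however, and the chain may take exponentially
long to reach $T$. On the unweighted hypercube there is an explicit formula
\cite[Theorem 3.11]{ST}. We ask for which weights the Hodge allocation can
still be estimated in polynomial time, as \eqref{shapley} can.

We answer this for two models in which each player interacts with at most
$\Delta\ge3$ others, at a fixed rational strength $\theta$. In the first,
some pairs of players are incompatible. In the second, all coalitions are
feasible, but players tend to side with their friends and against their
rivals. Each model has an explicit threshold $\theta_c(\Delta)$. Theorem
\ref{main} shows that for $\theta\le\theta_c$ the allocation is, up to any
prescribed error, an average over short paths which are easy to draw. For
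$\theta>\theta_c$, approximating it within a small constant is
$\PSPACE$-complete under randomized Turing reductions. This holds for one
fixed game with two or three non-null players, and in the second model it
holds at the grand coalition.

The threshold is the one at which approximate counting for the measure $\mu$
becomes $\mathsf{NP}$-hard, by work of Weitz \cite{Weitz}, Sly \cite{Sly},
Sly and Sun \cite{SS}, and Galanis, \v Stefankovi\v c and Vigoda \cite{GSV},
among others. Approximate counting can be done with an $\mathsf{NP}$ oracle
\cite{Stock}. Our theorem says that even exact counting does not suffice to
approximate the Hodge allocation, unless
$\PSPACE=\mathsf{BPP}^{\#\mathsf P}$. The closest earlier result we know on
Markov chains is that of Bhatnagar, Bogdanov and Mossel \cite{BBM}, who
proved that testing convergence is $\PSPACE$-complete for chains specified
by arbitrary circuits.

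The tractable side rests on rapid mixing \cite{ALO,CCYZ}, and our main
contribution is the hard side. We use the gadgets of Sly's reduction and the
inapproximability of reconfiguration \cite{Ohsaka,HO,KM} to build a
population whose state at exponentially late times answers a
$\PSPACE$-complete question. The allocation sums contributions over all
times, including early times at which we do not control the process. To
isolate the late times we add an independent population which acts as a
clock. We know of no earlier complexity classification of the Hodge
allocation.

Section \ref{sec:models} defines the models, states the main theorem and
proves the upper bounds. Section \ref{sec:hard} proves hardness. Section
\ref{sec:examples} gives examples and a consequence for closed formulas.

\section{Local interactions, the threshold, and allocation along short
paths}\label{sec:models}

\subsection{Two models of coalition formation}
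A \emph{network} is a simple graph $H$ on $[N]$ of maximum degree at most
$\Delta$. We call its edges \emph{ties}, to distinguish them from the edges
of $G$.

\smallskip\noindent
\textbf{Model A} (incompatible players; cf.\ \cite{BCG}). A coalition is
feasible if it contains no tie. For $\theta>0$, set
\[
\mu(S)=\theta^{|S|},\qquad
\theta_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.
\]

\noindent
\textbf{Model B} (friends and rivals). Here $\Xi=2^{[N]}$, and each tie is
marked as a friendship or a rivalry. A coalition satisfies a rivalry if it
contains exactly one of its ends, and a friendship if it contains both ends
or neither. For $\theta\ge1$, set
\[
\mu(S)=\theta^{\#\{\text{ties satisfied by }S\}},\qquad
\theta_c=\frac{\Delta}{\Delta-2}.
\]

In both models the edge weights are
\begin{equation}\label{weights}
\lambda(S,T)=\frac{\mu(S)\mu(T)}{\mu(S)+\mu(T)}.
\end{equation}
Put $L=\dd^*\dd$ and $K=I-L/N$. The kernel $K$ is the Glauber, or logit
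\cite{Blume}, dynamics: a uniformly chosen player considers changing $S$ to
$T$ by joining or leaving, and does so with probability
$\mu(T)/(\mu(S)+\mu(T))$ if $T$ is feasible. The canonical chain is $K$ with
its idle steps removed.

Let $\pi=\mu/Z$ be the normalization of $\mu$. The operator $L$ is
self-adjoint and nonnegative on $\ell^2(\pi)$, with Dirichlet form
\[
\cE(h)=\langle h,Lh\rangle_\pi=\frac1Z\sum_{E}\lambda\,(\dd h)^2 .
\]
We write $P_t=e^{-tL}$ for the semigroup of the chain which takes $K$-steps
at rate $N$. Let $x_i(S)$ be the indicator of $i\in S$, and
$\sigma_i=2x_i-1$. Constants may depend on $\Delta$ and $\theta$. To
\emph{approximate} a number within $\eps$ means to output, with probability
at least $2/3$, a number at distance at most $\eps$ from it.

\begin{theorem}\label{main}
Fix Model A or B, an integer $\Delta\ge3$ and a rational $\theta$.

\smallskip\noindent
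{\rm(i)} Let $\theta\le\theta_c$. Given $H$, $T\in\Xi$ and
$\eps\in(0,\frac12)$, one can draw, in time polynomial in $N$ and
$\log(1/\eps)$, a random path $\es=S_0,\dots,S_\ell=T$ in $G$ such that
\[
\Big|\E\sum_{n=1}^{\ell}f(S_{n-1},S_n)-V_f(T)\Big|\le\eps\max|f|
\quad\text{for all }f\in\ell^2(E).
\]
Hence, for any game with values in $[0,1]$, one can approximate $V_i(T)$
within $\eps$ using time and evaluations of $v$ polynomial in $N$ and
$1/\eps$.

\smallskip\noindent
{\rm(ii)} Let $\theta>\theta_c$. There is $\eps=\eps(\Delta,\theta)>0$ such
that approximating the following within $\eps$ is $\PSPACE$-hard under
randomized polynomial time Turing reductions:
\begin{itemize}
\item in Model A, given $H$ and $T$, the value $V_1(T)$ of the unanimity
game $v=x_1x_2$;
\item in Model B, given $H$, the value $V_1([N])$ of the glove game
$v=x_1\max(x_2,x_3)$.
\end{itemize}

\noindent
{\rm(iii)} For every $\theta$, given $H$, $T$, $i$ and a Boolean circuit
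computing the values of $v$ in binary, one can compute $V_i(T)$ within
$2^{-p}$ in space polynomial in $p$ and the input size.
\end{theorem}

The path in (i) does not depend on the game, and on every realization the
players' contributions add up to $v(T)$. It shares both properties with the
random order in \eqref{shapley}.

\subsection{The upper bounds}
Let $\bar d(n)$ be the largest total variation distance between two rows of
$K^n$. Recall that $\bar d$ is nonincreasing and submultiplicative.

\begin{lemma}\label{mixing}
If $\theta\le\theta_c$, then $\bar d(\tau)\le\frac12$ for some
$\tau=\tau(N)$ bounded by a polynomial in $N$.
\end{lemma}

\begin{proof}
For Model A this is proved in \cite{ALO} when $\theta<\theta_c$ and in
\cite{CCYZ} when $\theta=\theta_c$. For Model B we repeat the localization
argument of \cite{BD,CE,CCYZ}, to make clear that mixed signs are allowed.
Write $\theta=e^{2\beta}$, so that $(\Delta-1)\tanh\beta\le1$. The case
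$\beta=0$ is the lazy walk on the hypercube, so let $\beta>0$.

Consider an Ising measure on $H$ with couplings $\pm\beta'$ and arbitrary
fields. Define $I_{ij}$ by
$\E[\sigma_j\,|\,\sigma_i]=\text{const}+I_{ij}\sigma_i$. Then
$|\Cov(\sigma_i,\sigma_j)|\le|I_{ij}|$ and $I_{jj}=1$. Conditioning on
$\sigma_i$ deletes $i$ and adds fields at its neighbors. Pass from
$\sigma_i=-1$ to $\sigma_i=1$ by changing these fields one at a time. The
change at a neighbor $l$ moves $\E\sigma_l$ by at most $2\tanh\beta'$ and
preserves the conditional laws given $\sigma_l$. So for $j\ne i$,
\[
|I_{ij}|\le\tanh\beta'\sum_{l\text{ tied to }i}|I^{(l)}_{lj}|,
\]
where each $I^{(l)}$ belongs to a measure of the same kind on $H-i$. By
induction, $|I_{ij}|$ is at most the sum of $(\tanh\beta')^{\rm length}$
over the self-avoiding walks from $i$ to $j$. Take $\beta'=(1-t)\beta$ with
$0<t\le1$. Then $(\Delta-1)\tanh\beta'\le1-ct$ for a constant $c>0$, and
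summing over $j$ gives
\begin{equation}\label{cov}
\|\Cov(\sigma)\|\le\tfrac32\min\{N,1/(ct)\}.
\end{equation}

Adding a diagonal to the interaction matrix, write
$\pi\propto e^{\langle\sigma,A\sigma\rangle/2}$ with
$0\preceq A\preceq2\beta\Delta I$. Draw $\sigma$ from $\pi$ and let $\pi_t$
be its conditional law given $(sA^{1/2}\sigma+B_s)_{s\le t}$, where $B$ is
an independent Brownian motion. Then $\pi_t$ has couplings $\pm(1-t)\beta$
and random fields. The martingale $\pi_t(h)$ has quadratic variation rate
$|A^{1/2}\Cov_{\pi_t}(\sigma,h)|^2$, so \eqref{cov} yields
\[
\frac{d}{dt}\E\Var_{\pi_t}(h)\ge
-3\beta\Delta\min\{N,1/(ct)\}\,\E\Var_{\pi_t}(h).
\]
Thus $\Var_\pi(h)\le(2N)^{O(1)}\E\Var_{\pi_1}(h)$. As $\pi_1$ is a product
measure, its variance is at most its Dirichlet form, by the Efron--Stein
inequality. The mean of that form is at most $\cE(h)$, because
\eqref{weights} is concave in $\mu$ and $\E\pi_1=\pi$. So $K$ has an inverse
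polynomial spectral gap. Its spectrum is nonnegative, since it is an average
of projections, and $\min\pi\ge e^{-O(N)}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (iii)]
(i) Run $K$ for $m$ steps from $X_0=\es$ and from $X_0'=T$. The path follows
$X_0,\dots,X_m$, removes the members of $X_m$ in increasing order, adds the
members of $X'_m$ in decreasing order, and follows $X'_m,\dots,X'_0$. Idle
steps are dropped. Its length is at most $2m+2N$.

Let $|f|\le1$. The expected value of $f$ on one $K$-step from $S$ is
$g(S)=-\dd^*f(S)/N$, and $|g|\le1$. By \eqref{poisson}, $(I-K)V_f=-g$,
whence
\[
V_f(T)=\sum_{n\ge0}\big(K^ng(\es)-K^ng(T)\big).
\]
The expected sum of $f$ along the path consists of the first $m$ terms of
this series, plus $\E h(X_m)-\E h(X'_m)$. Here $h(S)\in[-N,N]$ is the sum of
$f$ along the descent from $S$ to $\es$. If $m=l\tau$, the error is at most
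\[
2\sum_{n\ge m}\bar d(n)+2N\bar d(m)\le(4\tau+2N)2^{-l}.
\]
Choose $l$ to make this at most $\eps/2$, which leaves room for rounding the
transition probabilities to binary fractions. The last assertion follows by
averaging independent paths, with $f=\dd_iv$.

(iii) Delete the row and column of $\es$ from \eqref{poisson} and clear
denominators. Cramer's rule gives $V_i(T)$ as a quotient of two integer
determinants of order below $2^N$, with entries computable in polynomial
time. Determinants and integer division can be computed in space
polylogarithmic in the size of their input \cite{Berk,Bor}. Recomputing each
entry whenever it is read, we use polynomial space.
\end{proof}

\section{Hardness of the allocation above the threshold}\label{sec:hard}

Throughout this section $\theta>\theta_c$. Until the final proof, all ties
in Model B are rivalries. Both models then take the form
\[
\mu(S)=\alpha^{|S|}\prod_{\text{ties }ij}\psi(x_i,x_j),
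\]
with $\alpha=\theta$,
$\psi=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ in Model A,
and $\alpha=1$,
$\psi=\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$
in Model B. In both cases $\det\psi<0$.

\subsection{Known results and two estimates}
We use three published results. The first is \cite[Theorem 3.1]{Ohsaka},
whose hypothesis was proved by Hirahara and Ohsaka \cite{HO} and by Karthik
and Manurangsi \cite{KM}. A \emph{path} in $\{\pm1\}^n$ changes at most one
coordinate at each step.

\begin{theorem}\label{pcrp}
There are constants $B\ge1$ and $\eps_0>0$ for which the following is
$\PSPACE$-hard. One is given a 3-CNF formula in $n$ variables, each
occurring in at least one and at most $B$ clauses, and satisfying
assignments $x^{0},x^{1}\in\{\pm1\}^n$. One must distinguish two cases.

\noindent{\rm YES:} some path from $x^0$ to $x^1$ consists of satisfying
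assignments.

\noindent{\rm NO:} every path from $x^0$ to $x^1$ contains an assignment
violating at least $\eps_0n$ clauses.
\end{theorem}

An \emph{instance} will mean an instance of this problem. Limits as
$n\to\infty$ will be uniform over instances.

The second result is Sly's gadget \cite{Sly}, extended to all
$\theta>\theta_c$ in \cite{GGSVY,GSV}; see also \cite{SS}. We use the
balanced form of \cite[Definitions 6, 7 and Lemmas 8, 9]{Cai}.

\begin{theorem}\label{gadget}
There are efficiently approximable numbers $0<q_-<q_+<1$ with the following
property. For every integer $t\ge1$ there is a network $\Gamma$ with $2t$
distinguished players of degree at most $\Delta-1$, called terminals, $t$ of
each sign $s=\pm1$. Each feasible coalition of $\Gamma$ has a phase
$y=\pm1$, and under $\pi_\Gamma$:
\begin{itemize}
\item each phase has probability at least $1/4$;
\item given the phase $y$, the probability of each state of the terminals
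is within a factor $2$ of its probability under the product law in which a
terminal of sign $s$ is present with probability $q_{sy}$.
\end{itemize}
\end{theorem}

In Model B we have $q_++q_-=1$. Indeed, as $t\to\infty$ the fraction of
positive terminals present concentrates on $\{q_-,q_+\}$, with mass bounded
below near each point. Its law is symmetric about $1/2$, because $\mu$ is
invariant under complementation.

The third result concerns the first moment exponent of random regular
bipartite graphs. Let $\cH$ denote Shannon entropy and put
$e(x,x')=\Delta\log\psi(x,x')+(x+x')\log\alpha$. For a pair $(A,A')$ of
$\{0,1\}$-valued random variables with $\psi(A,A')>0$, define
\[
\Psi(A,A')=\Delta\cH(A,A')-(\Delta-1)\big(\cH(A)+\cH(A')\big)+\E e(A,A').
\]

\begin{theorem}[{\cite{MWW}, \cite[Lemma 1]{GSV}}]\label{bethe}
There are $p_-<p_+$ such that every law attaining the maximum $\Psi^*$ of
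$\Psi$ has $(\E A,\E A')=(p_+,p_-)$ or $(p_-,p_+)$.
\end{theorem}

We also need two elementary estimates.

\begin{lemma}\label{basic}
There is a constant $C_0$ such that, on every network:

\noindent{\rm(a)} $\E_{X\sim\pi}|h(X)-h(X\setminus U)|^2\le C_0^{|U|}\cE(h)$
for all $U\subseteq[N]$ and all $h$. In particular the spectral gap of $L$
is at least $C_0^{-N}$.

\noindent{\rm(b)} The continuous time chain started from $\pi$ visits a set
$\cB\subseteq\Xi$ by time $t$ with probability at most $(1+Nt)\pi(\cB)$.
\end{lemma}

\begin{proof}
(a) Remove the members of $X\cap U$ in increasing order and apply the
Cauchy--Schwarz inequality along these at most $|U|$ edges. A given edge is
used by at most $2^{|U|}$ coalitions $X$. Across any edge, $\mu$ changes by
a factor at most $\Lambda=\max(\theta,1/\theta)^\Delta$. So
$\mu(X)\le2\Lambda^{|U|}\lambda(S,T)$ for each edge $(S,T)$ used by $X$, and
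$C_0=8\Lambda$ works. For the gap, take $U=[N]$.

(b) The expected number of $K$-steps by time $t$ is $Nt$, and the state has
law $\pi$ initially and after each step.
\end{proof}

\subsection{An energy landscape with a flag}
We first record the answer to an instance in a linear statistic, the
\emph{flag}
\[
\bar z(y)=\frac1n(y_1+\dots+y_n),\qquad y\in\{\pm1\}^m,\quad m\ge n.
\]
In the YES case the flag can be reversed at low energy, and in the NO case
it cannot.

\begin{lemma}\label{landscape}
There are constants $B_1$ and $\eta>0$ such that from an instance one can
compute in polynomial time a nonnegative function
\[
Q(y)=\mathrm{const}+\sum_{u<w}J_{uw}y_uy_w,\qquad
y\in\{\pm1\}^m,\quad n\le m\le B_1n,
\]
and two zeros $y^+,y^-$ of $Q$, with the following properties. The
$J_{uw}=J_{wu}$ are integers, and $\sum_w|J_{uw}|\le B_1$ for each $u$.

\noindent{\rm YES:} some path from $y^+$ to $y^-$ stays in $\{Q\le B_1\}$.

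\noindent{\rm NO:} $\pm\bar z>\frac12$ along every path from $y^\pm$ which
stays in $\{Q<\eta n\}$.
\end{lemma}

\begin{proof}
Put $\eta=\eps_0/(4B)$. Take a regular multigraph of constant degree on
$[n]$ whose normalized adjacency matrix $A$ has all nontrivial eigenvalues
at most $\sqrt\eta/2$ in absolute value. It can be built in polynomial time
\cite[Chapter 21]{AB}. Call $u\in[n]$ \emph{mixed} for $z\in\{\pm1\}^n$ if
$z$ is not constant on the neighbors of $u$. Let $\viol(x)$ be the number of
clauses violated by $x$, and set
\[
Q_0(x,z)=\viol(x)+\#\{u:\ x_u\ne x^1_u\text{ and $u$ is mixed for }z\}.
\]
In the YES case we can go from $(x^0,\mathbf 1)$ to $(x^0,-\mathbf 1)$ with
$Q_0=0$: move $x$ to $x^1$, reverse $z$, and move $x$ back.

In the NO case, consider a path from $(x^0,\pm\mathbf 1)$ with $Q_0<\eta n$.
At each of its points, $x$ differs from $x^1$ in more than $2\eta n$
coordinates. Otherwise we could continue straight to $x^1$, violating fewer
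than $\eta n+2B\eta n<\eps_0n$ clauses throughout. Suppose that the mean
$\bar z$ of $z$ lies in $[-\frac12,\frac12]$ at some point. Every $u$ which
is not mixed then has $|(Az)_u-\bar z|\ge\frac12$. Since
$\sum_u((Az)_u-\bar z)^2\le\eta n/4$, there are at most $\eta n$ such $u$.
This gives $Q_0>\eta n$, a contradiction. As $\bar z$ moves in steps of size
$2/n\le1$, we conclude that $\pm\bar z>\frac12$ along the path.

To obtain the required form, substitute $x_u=x'_ux''_u$ and let
$y=(z,x',x'')$. Now $Q_0$ is a sum of $O(n)$ functions $g$ with values in
$\{0,1\}$ and $g(-y)=g(y)$. Each depends on a set $F$ of coordinates of
bounded size, and each coordinate lies in boundedly many of these sets. For
one such $g$, fix $o\in F$. For $\xi\in\{\pm1\}^F$ put
\[
\ell_\xi(y)=\sum_{u\in F}\xi_uy_u-(|F|-1)\xi_oy_o .
\]
Then $\xi_oy_o\ell_\xi(y)=1-2\#\{u\in F:\xi_uy_u\ne\xi_oy_o\}$. So
$\min_{s=\pm1}(s-\xi_oy_o)\ell_\xi(y)$ equals $-2$ if $y|_F=\pm\xi$, and $0$
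otherwise. Taking one $\xi$ from each pair $\pm\xi$ on which $g$ vanishes,
we get
\[
2g(y)=2+\sum_\xi\min_{s_\xi=\pm1}(s_\xi-\xi_oy_o)\ell_\xi(y).
\]
Append all the $s_\xi$, for all $g$, as new coordinates. Let $Q$ be the sum
over $g$ of the right-hand sides with the minima removed. It has the stated
form, and its minimum over the new coordinates is $2Q_0$. Let $y^\pm$ be
minimizers lying over $(z,x',x'')=(\pm\mathbf 1,x^0,\mathbf 1)$.

The NO property follows from $Q\ge Q_0$. In the YES case, follow the path
above using $x'$ and $z$, and after each step reset the boundedly many
affected $s_\xi$ to their optimal values. These values are unique, as
$\ell_\xi\neq0$. Along the resulting path $Q$ is bounded by a constant.
\end{proof}

\subsection{A population which simulates the landscape}
For a set $O$ of players, write $a=|O|^{-1}\sum_{i\in O}\sigma_i$.

\begin{proposition}\label{machine}
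There are constants $\kappa>0$ and $C_2$ with the following property. For
every fixed $R>0$, one can compute from an instance, in polynomial time, a
network $H_1$ and a set $O$ of its players. One can also sample, with total
variation error $o(1)$, two laws $\nu^\pm$ on its coalitions such that
$D(t):=\nu^+(P_ta)-\nu^-(P_ta)$ satisfies:

\noindent{\rm YES:} $\sup\{|D(t)|:t\ge e^{C_2n}\}\to0$ as $n\to\infty$.

\noindent{\rm NO:} $D(t)\ge\kappa$ for all $t\le e^{Rn}$, if $n$ is large.
\end{proposition}

It is essential that $C_2$ does not depend on $R$. The proof uses only the
equilibrium properties of the gadget, and nothing about its dynamics.

\begin{proof}
\emph{Construction.} Let $Q$ be as in Lemma \ref{landscape}. Let $k$ be an
integer, to be chosen in terms of $R$. Take a copy $\Gamma_u$ of the gadget
for each $u\in[m]$. We add ties of two kinds, using each terminal at most
once. A \emph{link} ties terminals of two different gadgets. A
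\emph{pendant} is a new player tied to a single terminal.

Fix phases $y\in\{\pm1\}^m$ and give the terminals the product laws of
Theorem \ref{gadget}. Let $F(y)$ be the expected weight of the added ties
and players, summed over the states of the pendants. It is a product with
one factor for each link and each pendant.

A link between terminals present with probabilities $q,q'$ has the factor
$(1-q,q)\psi(1-q',q')^{\top}>0$. For $q,q'\in\{q_-,q_+\}$ these factors form
a symmetric matrix of determinant $(q_+-q_-)^2\det\psi<0$. So a link from a
positive terminal of $\Gamma_u$ to a terminal of sign $s$ of $\Gamma_w$
contributes
\[
c_0+c_1(y_u+sy_w)-c_2sy_uy_w
\]
to $\log F$, with $c_2>0$. For each $u<w$ we place
$\lfloor k|J_{uw}|/c_2\rfloor$ such links, with $s$ the sign of $J_{uw}$.

In Model B, $c_1=0$ because $q_++q_-=1$, and we use no pendants. In Model A,
a pendant at a terminal of sign $s$ of $\Gamma_u$ contributes
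$\log(1+\theta(1-q_{sy_u}))=c_3-c_4sy_u$, with $c_4>0$. We use $O(k)$
pendants at each gadget to bring the coefficient of $y_u$ into $[-c_4,c_4]$.
In both models,
\begin{equation}\label{F}
\log F(y)=\mathrm{const}-kQ(y)+O(n),
\end{equation}
where the constant in $O(n)$ is independent of $k$. Finally, let $O$ consist
of $k$ unused positive terminals from each of $\Gamma_1,\dots,\Gamma_n$.

Each gadget needs $O(k)$ terminals, so one fixed gadget serves for all
instances. The numbers of links and pendants come from a finite table. The
resulting network $H_1$ has $N_1=O_k(n)$ players and maximum degree at most
$\Delta$.

\emph{Comparison with equilibrium.} Define a law $\nu_y$ as follows. First
draw the terminals and pendants from the product law reweighted by the added
weights; the normalizing constant is $F(y)$. This law is a product over
\emph{blocks}: the links, the pendants with their terminals, and the unused
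terminals. Then fill in the gadgets independently, each from $\pi_\Gamma$
conditioned on its terminals and on the phase $y_u$. All pieces have bounded
size, so $\nu_y$ can be sampled in polynomial time with error $o(1)$. Put
$\nu^\pm=\nu_{y^\pm}$.

Let $X$ be a coalition with phases $y=y(X)$. By Theorem \ref{gadget},
$\pi(X)$ is proportional to $F(y)\nu_y(X)$ times a product of $m$ factors in
$[\frac18,2]$. Since $1\le\sum_ye^{-kQ(y)}\le2^m$, \eqref{F} gives
\begin{equation}\label{compare}
e^{-C_1n}\le\frac{\pi(X)}{e^{-kQ(y)}\nu_y(X)}\le e^{C_1n},
\end{equation}
with $C_1$ independent of $k$.

\emph{The YES case.} Let $y,y'\in\{Q\le B_1\}$ differ only at $u$. Let $U$
consist of the players of $\Gamma_u$, its pendants, and the players of the
gadgets linked to it. Then $|U|=O_k(1)$. The law of $X\setminus U$ is the
same under $\nu_y$ and $\nu_{y'}$, as it involves neither $y_u$ nor any
block meeting $\Gamma_u$. By \eqref{compare}, both $\nu_y$ and $\nu_{y'}$
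are at most $e^{C_1n+kB_1}\pi$. Lemma \ref{basic}(a) therefore gives
\[
|\nu_y(h)-\nu_{y'}(h)|\le
2\big(e^{C_1n+kB_1}C_0^{|U|}\cE(h)\big)^{1/2}.
\]
Take $h=P_ta$. Since $|a|\le1$, the spectral theorem gives
$\cE(h)\le\sup_{\omega\ge0}\omega e^{-2\omega t}\le1/t$. Sum along the path
from $y^+$ to $y^-$, which has at most $2^m$ steps once its loops are
erased. We obtain
\[
|D(t)|\le O_k(1)\,2^{B_1n}e^{C_1n/2}\,t^{-1/2}.
\]
The claim follows with $C_2=C_1+2B_1$.

\emph{The NO case.} Put $\kappa=(q_+-q_-)/2$ and $a_0=q_++q_--1$. Under
$\nu_y$, the statistic $a$ is an average of $kn$ independent signs and has
mean $a_0+2\kappa\bar z(y)$. Let $\cB$ be the set of coalitions $X$ with
\[
Q(y(X))\ge\eta n\qquad\text{or}\qquad
|a(X)-a_0-2\kappa\bar z(y(X))|>\kappa/4 .
\]
By \eqref{compare} and Hoeffding's inequality,
\[
\pi(\cB)\le e^{C_1n}2^m\big(e^{-k\eta n}+2e^{-k\kappa^2n/32}\big).
\]
As $\nu^\pm\le e^{C_1n}\pi$, Lemma \ref{basic}(b) shows that the chain
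started from $\nu^\pm$ visits $\cB$ by time $e^{Rn}$ with probability at
most $e^{C_1n}(1+N_1e^{Rn})\pi(\cB)$. Fix $k$ so large that this tends to
$0$.

A step of the chain changes at most one phase. So, until $\cB$ is visited,
Lemma \ref{landscape} gives $\pm\bar z>\frac12$, and hence
$\pm(a-a_0)\ge3\kappa/4$. Thus $D(t)\ge3\kappa/2-o(1)$ for $t\le e^{Rn}$.
\end{proof}

\subsection{A population which acts as a clock}
We next need a population with a linear statistic whose autocorrelation
decays only at exponentially late times. It must start in equilibrium, since
this is what makes the autocorrelation monotone. Sampling equilibrium on a
given network is hard in general, so we draw the network and the coalition
together. This is the planting method; see for instance \cite{AC}. We make
the two phases equally likely by using a bipartite double cover, as in
\cite{SS}.

\begin{proposition}\label{clock}
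There are constants $b_0,c,C>0$ such that for every $M$ there is a random
pair $(H_2,Y)$ with the following properties. The network $H_2$ has
$N_2=2(\Delta+1)M$ players $j$, which carry fixed signs $s_j=\pm1$. Given
$H_2$, the coalition $Y$ has law $\pi_{H_2}$. The pair can be sampled in
time polynomial in $M$ with total variation error $o(1)$. Moreover, put
\[
b=\frac1{N_2}\sum_js_j\sigma_j,\qquad
\rho(t)=\E\langle b,P_tb\rangle_{\pi_{H_2}}.
\]
Then $\rho$ is nonnegative and nonincreasing, and as $M\to\infty$,
\[
\rho(0)\to b_0^2,\qquad\rho(e^{cM})\to b_0^2,\qquad\rho(e^{CM})\to0.
\]
\end{proposition}

\begin{proof}
The players are the triples $(l,u,s)\in[\Delta+1]\times[M]\times\{\pm1\}$,
and the sign of $(l,u,s)$ is $s$. Call $(l,u)$ a \emph{site} of class $l$.
Given permutations $\gamma=(\gamma_{ll'})_{l<l'}$ of $[M]$, tie $(l,u,s)$ to
$(l',\gamma_{ll'}(u),-s)$. This defines a simple $\Delta$-regular network
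$H_2$. Draw $(\gamma,Y)$ with probability proportional to $\mu_{H_2}(Y)$.
Given $H_2$, the law of $Y$ is $\pi_{H_2}$. The automorphism $s\mapsto-s$
shows that $\pi_{H_2}(b)=0$.

For $l<l'$ and uniform $u\in[M]$, let $A_1,A_1',A_2,A_2'$ indicate the
membership in $Y$ of
\[
(l,u,+),\quad(l',\gamma_{ll'}(u),-),\quad(l,u,-),\quad
(l',\gamma_{ll'}(u),+),
\]
respectively. The \emph{type} of $(\gamma,Y)$ is the list, over $l<l'$, of
the laws of these quadruples. It determines $\mu_{H_2}(Y)$ and $b(Y)$. There
are polynomially many types, and the number of pairs of each type is an
explicit quotient of products of factorials. So we can draw a type according
to its total weight, and then a uniform pair of that type by random
permutations. This proves the assertion on sampling.

Write $A=(A_1,A_2)$ and $A'=(A_1',A_2')$. By Stirling's formula, the states
of the sites of class $l$ can be arranged in $e^{M\cH(A)+O(\log M)}$ ways. A
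uniform permutation produces the prescribed joint law with probability
$e^{M(\cH(A,A')-\cH(A)-\cH(A'))+O(\log M)}$. Each class belongs to $\Delta$
pairs. So, up to a common factor, the total weight of a type is
\[
\exp\Big(\frac M\Delta\sum_{l<l'}\Psi_{ll'}+O(\log M)\Big),
\]
where
\begin{align*}
\Psi_{ll'}={}&\Delta\cH(A,A')-(\Delta-1)\big(\cH(A)+\cH(A')\big)\\
&+\E e(A_1,A_1')+\E e(A_2,A_2').
\end{align*}
By the chain rule,
\begin{align*}
\Psi_{ll'}-\Psi(A_1,A_1')={}&\Delta\cH(A_2,A_2'\,|\,A_1,A_1')
+\E e(A_2,A_2')\\
&-(\Delta-1)\big(\cH(A_2\,|\,A_1)+\cH(A_2'\,|\,A_1')\big).
\end{align*}
Conditioning the last two entropies on both $A_1$ and $A_1'$ can only
increase the right-hand side. It turns it into an average of values of
$\Psi$, which is at most $\Psi^*$. The indices $1$ and $2$ can be exchanged,
so
\begin{equation}\label{tensor}
\Psi_{ll'}\le\Psi^*+\min\{\Psi(A_1,A_1'),\Psi(A_2,A_2')\}\le2\Psi^*.
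\end{equation}

The value $2\Psi^*$ is attained when $(A_1,A_1')$ and $(A_2',A_2)$ are
independent copies of one maximizer of $\Psi$. This law is invariant under
exchanging the two sites. Round its probabilities down to multiples of $1/M$
and put the remaining mass on $(0,0,0,0)$. The invariance is preserved, so
the rounded law can be used for all pairs $l<l'$ at once. This gives a
feasible type with every $\Psi_{ll'}=2\Psi^*-o(1)$.

Conversely, suppose that a limit of types has $\Psi_{ll'}=2\Psi^*$ for all
$l<l'$. By \eqref{tensor} and Theorem \ref{bethe}, for any $l\ne l'$ the
densities of $Y$ among the players $(l,\cdot,+)$ and $(l',\cdot,-)$ are
$p_+$ and $p_-$ in some order. The bipartite double cover of the complete
graph on $[\Delta+1]$ is connected, so the order is always the same. Hence
$|b|=b_0:=p_+-p_-$. By compactness, for each $\delta>0$ there is
$c_\delta>0$ such that, for large $M$,
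\begin{equation}\label{conc}
\PP\big(\big||b(Y)|-b_0\big|\ge\delta\big)\le e^{-2c_\delta M}.
\end{equation}
In particular $\rho(0)\to b_0^2$.

Let $c=c_{b_0/2}$, and run the stationary chain $(Y_t)$ on $H_2$ from
$Y_0=Y$. A step changes $b$ by at most $2/N_2$. So, for large $M$, the sign
of $b$ cannot change without a visit to $\{|b|\le b_0/2\}$. By Lemma
\ref{basic}(b), averaged over $H_2$, such a visit occurs by time $e^{cM}$
with probability at most $(1+N_2e^{cM})e^{-2cM}\to0$. Since
$\rho(t)=\E[b(Y_0)b(Y_t)]$, applying \eqref{conc} at times $0$ and $e^{cM}$
gives $\rho(e^{cM})\to b_0^2$.

Finally, $\rho$ is nonnegative and nonincreasing by the spectral theorem. As
$\pi_{H_2}(b)=0$, Lemma \ref{basic}(a) gives
$\rho(t)\le\exp(-tC_0^{-N_2})$. So $\rho(e^{CM})\to0$ for a large enough
constant $C$.
\end{proof}

\subsection{Reading the answer from the allocation}
We now place the two populations side by side, with no ties between them.
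They are coupled only through the game. The payoff of a clock player then
averages the state of the first population against the decay of $\rho$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Suppose we have an oracle approximating the stated value within $\eps$. By
taking medians of repeated calls, we may assume that all of our polynomially
many queries are answered correctly with probability $1-o(1)$. We solve the
problem of Theorem \ref{pcrp}. Instances of bounded size are solved
directly, so let $n$ be large.

Put $M=\lceil C_2n/c\rceil$ and $R=C(C_2/c+1)$. Then
\begin{equation}\label{window}
[e^{cM},e^{CM}]\subseteq[e^{C_2n},e^{Rn}].
\end{equation}
Take $H_1,O,\nu^\pm$ from Proposition \ref{machine} and $(H_2,Y)$ from
Proposition \ref{clock}. Let $r=1$ in Model A and $r=2$ in Model B. Let $H$
be the disjoint union of $r$ copies of $H_1$ and one copy of $H_2$. Its
coalitions are tuples $(X_1,\dots,X_r,Y)$, and its semigroup is the tensor
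product of those of the parts. We mark the operators of $H_2$ by a prime.

\emph{Step 1: a product formula.} Choose a player $j$ of $H_2$ and, for each
$l\le r$, a player $i_l$ in the $l$th copy of $O$. Put
$\chi=\sigma_j\prod_l\sigma_{i_l}$. A divergence has mean zero under $\pi$,
so
\[
w_\chi=\int_0^\infty e^{-tL}\,\dd^*\dd_j\chi\;dt
\]
converges and solves $Lw_\chi=\dd^*\dd_j\chi$. By Theorem \ref{lim},
$V_j[\chi]=w_\chi-w_\chi(\es)$. Only the moves of $j$ change $\sigma_j$, so
$\dd^*\dd_j\chi=(L'\sigma_j)\prod_l\sigma_{i_l}$. Therefore
\begin{equation}\label{product}
w_\chi(X_1,\dots,X_r,Y)=\int_0^\infty
\prod_{l=1}^rP_t\sigma_{i_l}(X_l)\cdot L'P'_t\sigma_j(Y)\,dt.
\end{equation}

\emph{Step 2: what the oracle computes.} We claim that for any coalition $X$
of $H$, one query gives $w_\chi(X)$ within $4\eps$, up to an additive
constant independent of $X$. In each query we relabel the players so that
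$j$ is player $1$ and $i_l$ is player $l+1$.

In Model A, with $i=i_1$, we have $\chi=4x_ix_j-2x_i-2x_j+1$. Since
$V_j[x_i]=0$ and $V_j[x_j]=x_j$,
\[
w_\chi(X)-w_\chi(\es)=4V_j[x_ix_j](X)-2x_j(X).
\]

In Model B we may query only the grand coalition, so we move $X$ into the
network. Let $H^X$ be obtained from $H$ by turning each rivalry with exactly
one end in $X$ into a friendship. The map $S\mapsto S\triangle X$ is an
isomorphism from the weighted hypercube of $H^X$ to that of $H$, and it
preserves the player moving along each edge. Also
$\chi(S)=-\chi(X)\chi(S\triangle X)$, since $\chi$ is a product of three
signs. Hence, on $H^X$, the allocation $V_j[\chi](S)$ equals
$-\chi(X)w_\chi(S\triangle X)$ up to a constant.

On any network of Model B, complementation commutes with $L$ and with
$\dd^*\dd_j$. So $w_\chi$ is odd under complementation, and on $H^X$ we get
\[
V_j[\chi]([N])=2\chi(X)w_\chi(X).
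\]
For the same reason, $V_j[h]([N])=0$ for every even function $h$. The glove
game is
\[
v=x_j\max(x_{i_1},x_{i_2})
=\tfrac18(1+\sigma_j)(3+\sigma_{i_1}+\sigma_{i_2}-\sigma_{i_1}\sigma_{i_2}),
\]
and its odd part is $\frac18(3\sigma_j+\sigma_{i_1}+\sigma_{i_2}-\chi)$. As
$V_j[\sigma_j]([N])=2$ and $V_j[\sigma_{i_l}]=0$, we find on $H^X$ that
\begin{equation}\label{glove}
V_j[v]([N])=\tfrac34-\tfrac14\chi(X)w_\chi(X).
\end{equation}
This proves the claim.

\emph{Step 3: the test.} Draw $X_l^\pm$ from $\nu^\pm$ for $l\le r$,
independently of each other and of $(H_2,Y)$. Define
\[
\Theta=\frac{b(Y)}{N_2|O|^r}\sum_{j,i_1,\dots,i_r}s_j
\sum_{\zeta\in\{\pm1\}^r}\Big(\prod_l\zeta_l\Big)\,
w_\chi(X_1^{\zeta_1},\dots,X_r^{\zeta_r},Y).
\]
The additive constants of Step 2 cancel in the inner sum. So polynomially
many queries give $\Theta$ within $16\eps$. By \eqref{product},
\[
\Theta=b(Y)\int_0^\infty\Pi(t)\,L'P'_tb(Y)\,dt,\qquad
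\Pi(t)=\prod_{l=1}^r\big(P_ta(X_l^+)-P_ta(X_l^-)\big).
\]
Here $|\Pi|\le4$. Given $H_2$ and the $X_l^\pm$, the operator
$\int\Pi(t)L'P'_t\,dt$ multiplies an eigenfunction of $L'$ with eigenvalue
$\omega$ by $\int\Pi(t)\omega e^{-\omega t}dt\in[-4,4]$. Since $Y$ has law
$\pi_{H_2}$ and $|b|\le1$, it follows that $\E\Theta^2\le16$. By
independence,
\[
\E\Theta=\int_0^\infty D(t)^r\,\big(-\rho'(t)\big)\,dt .
\]
By Proposition \ref{clock}, $-\rho'(t)\,dt$ is a positive measure with mass
$b_0^2+o(1)$ on $[e^{cM},e^{CM}]$ and mass $o(1)$ elsewhere. We have
$|D|\le2$ everywhere. So \eqref{window} and Proposition \ref{machine} give,
with $\delta_0=\kappa^rb_0^2$,
\[
\E\Theta=o(1)\ \text{ in the YES case},\qquad
\E\Theta\ge\delta_0-o(1)\ \text{ in the NO case}.
\]

Take $\eps=\delta_0/160$. By Chebyshev's inequality, the mean of a constant
number of independent copies of $\Theta$ is within $\delta_0/10$ of
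$\E\Theta$ with probability at least $9/10$. The oracle adds an error of at
most $\delta_0/10$. We answer YES if the computed mean is below
$\delta_0/2$. Only a constant number of samples are drawn, so the errors of
the samplers change the success probability by $o(1)$. This completes the
proof.
\end{proof}

\section{Further examples, and closed formulas}\label{sec:examples}

\begin{example}[Five and six incompatibilities]
In Model A with $\theta=1$ the weight $\lambda$ is constant. The canonical
chain is the simple random walk on the feasible coalitions, and $V_i$ is the
unweighted least squares solution of $\dd V_i=\dd_iv$. Since
\[
\theta_c(5)=\tfrac{256}{243}>1>\tfrac{3125}{4096}=\theta_c(6),
\]
the allocation of every game with values in $[0,1]$ can be approximated in
polynomial time when no player has more than five incompatibilities. With
six, approximation within a small constant is $\PSPACE$-complete, in the
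sense of Theorem \ref{main}, already for $v=x_1x_2$.
\end{example}

\begin{example}[The glove game in a social network]
Player $1$ holds a left glove and players $2,3$ hold right gloves. The other
players hold nothing and receive nothing, but they influence how coalitions
form. If there are no ties, then $w_\chi=\chi/3$, and \eqref{glove} returns
the Shapley value $\frac34-\frac1{12}=\frac23$. If each player has at most
three ties, the share of player $1$ in the grand coalition can be estimated
efficiently for $1\le\theta\le3$. For each rational $\theta>3$, estimating
it within a small constant is $\PSPACE$-complete.

Three non-null players are needed for this. A function of at most two of the
$\sigma_i$ has a linear odd part. By Step 2 above, its allocation at $[N]$
in Model B does not depend on the network, and so equals its Shapley value.
\end{example}

For an integer-valued game computable in polynomial time, \eqref{shapley} is
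a sum of exponentially many easily computed terms, divided by $N!$. One
might hope for a similar expression for the weighted allocation, perhaps
with a partition function in the denominator. Above the threshold this is
unlikely to exist.

\begin{corollary}
Fix $\Delta\ge3$ and a rational $\theta>\theta_c$. Suppose that the value in
Theorem \ref{main}(ii) is a quotient of two sums, each indexed by the binary
strings of some polynomial length, whose terms are integers computable in
polynomial time from the input and the index. Then
$\PSPACE=\mathsf{BPP}^{\#\mathsf P}$.
\end{corollary}

\begin{proof}
Such sums can be evaluated with a $\#\mathsf P$ oracle, so Theorem
\ref{main}(ii) gives $\PSPACE\subseteq\mathsf{BPP}^{\#\mathsf P}$. The
reverse inclusion always holds.
\end{proof}

\section{Conclusion}

For incompatible players, and for friends and rivals, the tree uniqueness
threshold decides whether the Hodge allocation can be estimated efficiently
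on all networks of a given maximum degree. Up to the threshold, the path
integral of \cite{Lim} can be replaced by an average over short paths. Above
it, the payoff of one player in a fixed small game can encode any polynomial
space computation.

Our reduction is randomized and uses many queries, and the error it rules
out is a small constant depending on $\Delta$ and $\theta$. We do not know
whether there is a deterministic reduction. In Model B the proof uses both
friendships and rivalries. The complexity of $V_i([N])$ above the threshold
for networks of friends alone is left open.

\end{document}
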